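# Prediction Limits in Spatial Scalar-on-Function Quantile Regression: A Sharp Threshold under Increasing Hazard Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatial quantile regression predicts the response on a new network by applying the multiplier $(I-\rho_\tau W)^{-1}$ to the regression function at level $\tau$. The result is generally not a $\tau$-quantile of the response. We determine when it is nevertheless a valid upper prediction limit, assuming independent latent ranks, nonnegative spatial dependence and structural distributions with increasing hazard rates. Suppose that the model is linear at level $\tau$ and that the density at the $\tau$-quantile varies with the spatial lag by a factor of at most $K$. Then coverage of at least $\tau$ is guaranteed on every network if and only if $K$ is at most an explicit threshold $K_\tau$. For example, $K=2$ requires exactly $\tau\ge 8/9$, and $\tau=0.975$ allows $K=3.88$. For models that are linear at every level, we remove the bound on heteroskedasticity. If the spatial parameter stays in a compact subinterval of $(0,1)$, the limit is valid above an explicit level that depends only on that subinterval. With neither restriction, coverage can be arbitrarily close to zero. The bounds hold for every network size and require no truncation of the functional predictor.

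## 1 Introduction

Functional data analysis treats a curve recorded at each sampling unit as a single observation (Ramsay and Silverman, 2005). One of its basic tasks is to predict a scalar response $Y_i$ from a curve $\mathcal X_i\in L^2(\mathcal I)$. When the units are sites of a network with weight matrix $W$, the spatial scalar-on-function regression model adds the lag $\rho WY$ to the linear predictor (Huang et al., 2021). Because expectation is linear, the mean response on a network where only the curves are observed is
$$
\mathbb E(Y\mid \mathcal X)=(I-\rho W)^{-1}\Big\{\alpha+\int_{\mathcal I}\mathcal X(s)\beta(s)\,ds\Big\}.
$$
The inverse matrix is known as the spatial multiplier (LeSage and Pace, 2009).

In applications such as air quality monitoring, the upper tail matters more than the mean. Quantile regression (Koenker and Bassett, 1978) lets every coefficient depend on a level $\tau$, and Su and Yang (2011) developed it for spatial autoregression. Mutis et al. (2025) introduced the spatial scalar-on-function quantile regression model (SSoFQRM), with estimators based on Kim and Muller (2004) and Chernozhukov and Hansen (2006). They identify the conditional quantile of the response with
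$$
y^\tau=(I-\rho_\tau W)^{-1}\Big\{\alpha_\tau+\int_{\mathcal I}\mathcal X(s)\beta_\tau(s)\,ds\Big\},\tag{1}
$$
written here with an intercept, and use estimates of $[y_i^{0.025},y_i^{0.975}]$ as 95% prediction intervals. We call (1) the *multiplier predictor*.

Quantiles are not linear, so (1) is generally not the $\tau$-quantile of the response given the curves. Fidan et al. (2026) make this point for functional responses and give their model only a structural interpretation. This leaves open whether (1) has any coverage guarantee, even when the coefficients are known.

The closest earlier results concern sums. If the errors do not depend on the spatial lag, each response is a weighted sum of independent variables. The question is then whether a quantile of a sum is at most the sum of the quantiles, which is known as subadditivity of Value-at-Risk. This holds above the median for independent copies of a symmetric log-concave variable (Proschan, 1965; Ibragimov, 2009). It fails at every level for Pareto variables with infinite mean (Chen, Embrechts and Wang, 2025). Chen et al. (2026) study the limit $\tau\to1$ for a fixed number of summands. Weighted sums of gamma variables are treated by Bock et al. (1987), Székely and Bakirov (2003) and Yu (2017), and sums of biased signs by Liggett (1977).

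The purpose of the SSoFQRM, however, is to let spatial dependence change across the distribution. The spread of each response then depends on its neighbors, and every response is a nonlinear function of all the errors. The results for independent sums do not apply, and we know of no coverage guarantee in this setting.

In this study we provide such guarantees, for independent ranks and nonnegative spatial dependence.

- Theorem 3.1 concerns models that are linear at level $\tau$ and have increasing hazard rates. It gives the exact amount of lag-driven heteroskedasticity that (1) tolerates on all networks, and the order of the worst-case error beyond that amount.
- Theorem 3.2 concerns models that are linear at every level and allows unbounded heteroskedasticity. Under increasing hazard rates, its bounds depend only on $\tau$ and the range of the spatial parameter. A weaker bound covers heavy tails with a finite mean. We do not claim that its constants are sharp.
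- Theorem 3.3 carries the first guarantee over to consistently estimated coefficients.

The first theorem rests on a convolution inequality for two-piece exponential variables. When the hazard rate is increasing, the corresponding step is the closure theorem of Barlow et al. (1963), but the extremal variables here do not have that property. The second theorem rests on an inequality for sums whose weights depend on all the summands. Its leave-one-out argument is modeled on proofs of false discovery rate control (Benjamini and Yekutieli, 2001; Barber et al., 2020).

Section 2 describes the model, and Section 3 states the results. Sections 4 and 5 apply them to the Monte Carlo design and the air quality study of Mutis et al. (2025). Section 6 concludes. The formal conditions and all proofs are in the supplement.

## 2 Spatial scalar-on-function quantile regression model

Consider $n$ sites with curves $\mathcal X_1,\dots,\mathcal X_n$. Probabilities are conditional on these curves. The matrix $W$ has nonnegative entries, zero diagonal and row sums at most one. We use the rank representation that underlies instrumental variable quantile regression:
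$$
Y_i=Q_i\{U_i,(WY)_i\},\qquad i=1,\dots,n.\tag{2}
$$
The ranks $U_i$ are independent and uniform on $(0,1)$. The function $Q_i(\cdot,v)$ is the structural quantile function at site $i$ when the lag is held at $v$, and it may depend on the curves in any way.

The model is *linear at level $\tau$* if
$$
Q_i(\tau,v)=\rho_\tau v+\mu_i(\tau),\qquad \mu_i(\tau)=\alpha_\tau+\int_{\mathcal I}\mathcal X_i(s)\beta_\tau(s)\,ds,\tag{3}
$$
with $0\le\rho_\tau<1$. The multiplier predictor $y^\tau$ is then the solution of (2) when every rank equals $\tau$.

For a vector $a$ with nonnegative entries, define the exceedance probability
$$
\pi_\tau(a)=\Pr(a^\top Y>a^\top y^\tau).
$$
A coordinate vector $a$ gives the prediction at one site. Other choices give regional or population-weighted averages. We call the upper limit *valid* if $\pi_\tau(a)\le1-\tau$ for every such $a$.

Results for lower limits follow by replacing $Y$ with $-Y$ and $U_i$ with $1-U_i$. Our shape condition, an increasing hazard rate, holds in both directions for every log-concave density. Examples are the normal, logistic, Laplace and uniform densities, and gamma densities with shape at least one.

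## 3 Coverage of the multiplier predictor

### 3.1 Coverage under bounded heteroskedasticity

Let $f_i(\cdot\mid v)$ be the structural density. We say that heteroskedasticity is at most $K\ge1$ if, at each site and for all possible lags $v$ and $v'$,
$$
f_i\{Q_i(\tau,v)\mid v\}\le K\,f_i\{Q_i(\tau,v')\mid v'\}.\tag{4}
$$
This restricts only the effect of the lag. Scales may differ arbitrarily between sites, so heteroskedasticity due to the functional predictor is unrestricted.

Define $K_\tau$ as the unique positive solution of
$$
\int_0^\tau\Big(\frac{1-\tau}{1-u}\Big)^{1/K}du=\frac\tau2.\tag{5}
$$
For $K\ne1$, the left side equals $K\{(1-\tau)^{1/K}-(1-\tau)\}/(K-1)$. For $\tau>1/2$, also define
$$
\Lambda_\tau=\frac{2\tau-1}{2(1-\tau)}\Big(\int_2^{1/(1-\tau)}\frac{dz}{\log z}\Big)^{-1}.
$$
Both quantities increase with $\tau$. Writing $t=-\log(1-\tau)$, we have $K_\tau\sim t/\log2$ and $\Lambda_\tau\sim t/2$ as $\tau\to1$.

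**Theorem 3.1.** *Fix $\tau\in(0,1)$ and $K\ge1$. Consider all models of Section 2 that are linear at level $\tau$, have increasing hazard rates and have heteroskedasticity at most $K$ (conditions $C_1$–$C_4$ in the supplement).*

*(i) If $K\le K_\tau$, then $\pi_\tau(a)\le1-\tau$ for every such model and every $a\ge0$.*

*(ii) If $K>K_\tau$, then for each $\rho_\tau\in(0,1)$ there is such a model on five sites, with row-normalized $W$, in which $\Pr(Y_i>y_i^\tau)>1-\tau$ at some site.*

*(iii) If $\tau>1/2$, the supremum over all such models and all $a\ge0$ satisfies*
$$
1-\Big(1-\frac{1-\tau}{e}\Big)^{\lceil K/t\rceil}\le\sup\pi_\tau(a)\le\frac{1-\tau}{2\tau-1}\max\Big(1,\frac K{\Lambda_\tau}\Big).
$$

The threshold does not involve the size of the network, its geometry or the strength of the spatial dependence. Part (iii) shows that for $\tau\ge3/4$ the worst-case error is $\min\{1,(1-\tau)\max(1,K/t)\}$ up to absolute constants.

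For $K=1$, the critical level is $0.7153\ldots$. This is the level at which subadditivity begins for two independent, identically distributed exponential variables, an example discussed by Erdely (2016). That case concerns only independent sums, and our contribution is the range $K>1$. The examples in part (ii) are linear at level $\tau$, but need not be linear at other levels.

### 3.2 Coverage under unbounded heteroskedasticity

Suppose now that (3) holds at every level $u$, with $\rho_u>0$. Then
$$
Y=\{I-\operatorname{diag}(\rho_{U_1},\dots,\rho_{U_n})W\}^{-1}\{\mu_1(U_1),\dots,\mu_n(U_n)\}^\top,
$$
so the true multiplier is random. If $\rho_u$ has a nonzero derivative at $\tau$ and the lag is unbounded, no finite $K$ satisfies (4).

Put $\underline\rho=\inf_u\rho_u$ and $\bar\rho=\sup_u\rho_u$, assume $\bar\rho<1$, and define
$$
\Lambda=\max\Big\{\frac{\bar\rho}{\underline\rho},\ \frac{1-\underline\rho\,\bar\rho}{1-\bar\rho^{\,2}}\Big\},\qquad q_i(u)=Q_i\{u,(Wy^\tau)_i\}.
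$$
Thus $q_i$ is the structural quantile function at the predicted lag.

**Theorem 3.2.** *Let the model of Section 2 be linear at every level, with $0<\rho_u\le\bar\rho<1$ (conditions $C_1$, $C_2$ and $C_5$). Let $\tau>1/2$ and $a\ge0$.*

*(i) If every $q_i$ has an increasing hazard rate (condition $C_6$), then*
$$
\pi_\tau(a)\le\frac{1-\tau}{2\tau-1}\max\Big(1,\frac\Lambda{\Lambda_\tau}\Big).\tag{6}
$$
*If also $\tau\ge1-e^{-10\Lambda}$, then $\pi_\tau(a)\le1-\tau$.*

*(ii) Suppose instead that every $q_i$ is nondecreasing and that, for some $\tau_0\in(0,\tau)$ and $A>0$,*
$$
\frac1{1-\tau}\int_\tau^1\{q_i(u)-q_i(\tau)\}\,du\le A\{q_i(\tau)-q_i(\tau_0)\}\quad\text{for all } i.
$$
*Then $\pi_\tau(a)\le(1-\tau)(1+A\Lambda)/\tau_0$.*

*(iii) If $\rho_u$ is nondecreasing, then $\Lambda$ in (6) and in part (ii) may be replaced by $(1-\underline\rho\,\bar\rho)/(1-\bar\rho^{\,2})$. If the network also has no directed cycle, it may be replaced by $1$.*

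*(iv) The dependence on $\Lambda$ cannot be removed in general. For every $\tau$, there are models satisfying $C_1$–$C_3$, $C_5$ and $C_6$, with $\bar\rho\le1/2$, in which $\Pr(Y_1>y_1^\tau)$ is arbitrarily close to one.*

The level $1-e^{-10\Lambda}$ shows that exact validity holds uniformly over networks, but it is too high for routine use. At conventional levels, (6) is the useful statement. Part (ii) allows heavy-tailed laws, such as Student distributions with more than one degree of freedom. The acyclic case of part (iii) includes iterated forecasts, at any horizon, from a first-order quantile autoregression (Koenker and Xiao, 2006) that meets the conditions.

### 3.3 Coverage with estimated parameters

Let $\widehat y^\tau$ be (1) computed from estimates $(\widehat\rho_\tau,\widehat\alpha_\tau,\widehat\beta_\tau)$ that are independent of the ranks on the prediction network.

**Theorem 3.3.** *Assume $C_1$–$C_4$ with $K<K_\tau$, and suppose that the scales in $C_4$ satisfy $\sigma_j(v)\ge\underline\sigma>0$. Let $\delta>0$ be small enough that $\tau'=1-(1-\tau)e^\delta$ satisfies $K\le K_{\tau'}$. Then*
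$$
\Pr(Y_i>\widehat y_i^\tau)\le(1-\tau)e^\delta+\Pr(\widehat y_i^\tau<y_i^\tau-\delta\underline\sigma).
$$
*Suppose further that the three estimators are consistent for the structural coefficients, with $\widehat\beta_\tau$ consistent in $L^2$. Then $\Pr(Y_i>\widehat y_i^\tau)\le1-\tau+o(1)$ as the training sample grows. For fixed $K$, $\underline\sigma$ and $M$, this holds uniformly over sites and over prediction networks with $\max_j\|\mathcal X_j\|\le M$.*

Consistency, including that of the intercept, is an assumption of this theorem. No rate of convergence is needed.

## 4 Implications for the Monte Carlo experiments

Table 1 lists the constants at conventional levels.

**Table 1.** The constants of Theorems 3.1 and 3.2. The first two rows are rounded down and the last is rounded up.

| $\tau$ | 0.80 | 0.90 | 0.95 | 0.975 | 0.99 |
|---|---|---|---|---|---|
| $K_\tau$ | 1.35 | 2.12 | 2.97 | 3.88 | 5.14 |
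| $\Lambda_\tau$ | 0.57 | 0.78 | 1.01 | 1.28 | 1.68 |
| $(1-\tau)/(2\tau-1)$ | 0.3334 | 0.1250 | 0.0556 | 0.0264 | 0.0103 |

Suppose that the structural densities are log-concave, and that the model is linear with $K\le3.88$ at the levels $0.025$ and $0.975$. Then the population 95% interval has coverage at least 95% on every network.

The interval can be very conservative. The uncontaminated design of Mutis et al. (2025) has constant $\rho$ and normal errors. If $g$ is the $i$th row of $(I-\rho W)^{-1}$, the coverage of the population interval at site $i$ is
$$
2\Phi\big\{\Phi^{-1}(0.975)\,\|g\|_1/\|g\|_2\big\}-1.
$$
On their test network of 1000 sites, every entry of $W$, and hence of each positive power of $W$, is below $0.134$. For $\rho=0.9$ this gives $\|g\|_1=10$ and $\|g\|_2^2\le14.3$, so the coverage exceeds $1-10^{-6}$. This is consistent with the coverage deviation of $0.05$ that they report for the Chernozhukov–Hansen estimator in that setting.

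When bounds on the scales are available, inequality (S5) in the supplement gives a tighter valid limit. One adds to $a^\top y^\tau$ the $\tau$-quantile of the independent sum on its right side. That correction is nonpositive when $K\le K_\tau$.

## 5 Air quality application

For PM$_{2.5}$ in Lombardy, Mutis et al. (2025) report Chernozhukov–Hansen estimates of $\rho_\tau$ between $0.59$ and $0.66$, at levels from $0.5$ to $0.9$. Suppose that the model is linear at every level and that the whole curve $\rho_u$ lies in this range. Then $\Lambda<1.12<\Lambda_{0.975}$.

With independent ranks and log-concave structural densities, (6) then gives the population 95% interval a coverage of at least 94.7%. This holds at every station and for every regional average,  however heteroskedastic the response is. The calculation is only an illustration, since the extreme levels were not estimated and we have not tested the assumptions on the data.

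## 6 Conclusion

We studied when the spatial multiplier turns a structural quantile into a valid prediction limit. Under independent ranks, nonnegative dependence and increasing hazard rates, equation (5) gives the exact answer for models that are linear at one level. For models that are linear at every level, a bound on the range of the spatial parameter can replace the bound on heteroskedasticity.

Several questions remain open. We have not found the exact threshold in terms of $\Lambda$. The example in Theorem 3.2(iv) has atoms, so log-concave densities might permit a threshold that depends on neither $K$ nor $\Lambda$. Spatially correlated ranks and negative spatial dependence are not covered.

---

## Supplement

Throughout, $p=1-\tau$ and $t=-\log p$. A quantile function $q$ has an *increasing hazard rate* if $z\mapsto q(1-e^{-z})$ is nondecreasing and concave on $(0,\infty)$. We use the following conditions.

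- **$C_1$.** The matrix $W$ has nonnegative entries, zero diagonal and row sums at most one, and $0\le\rho_\tau<1$.
- **$C_2$.** The ranks are independent and uniform on $(0,1)$. Equation (3) holds, and almost surely $Y$ solves (2) with $(WY)_i$ in a nonrandom set $J_i$.
- **$C_3$.** For every $i$ and $v\in J_i$, the function $Q_i(\cdot,v)$ has an increasing hazard rate.
- **$C_4$.** The right derivative $\sigma_i(v)$ of $z\mapsto Q_i(1-e^{-z},v)$ at $z=t$ satisfies $\bar\sigma_i:=\sup_{v\in J_i}\sigma_i(v)\le K\inf_{v\in J_i}\sigma_i(v)$.
- **$C_5$.** Equation (3) holds at every level $u\in(0,1)$, with $0<\rho_u\le\bar\rho<1$.
- **$C_6$.** Every $q_i=Q_i\{\cdot,(Wy^\tau)_i\}$ has an increasing hazard rate.

Condition $C_2$ does not require a unique solution, and the results hold for every measurable selection. When densities exist, $\sigma_i(v)=p/f_i\{Q_i(\tau,v)\mid v\}$, so $C_4$ is (4). Condition $C_6$ concerns only one value of the lag at each site.

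### Preliminary lemmas

Put $x(u)=\log\{p/(1-u)\}$ and $x_i=x(U_i)$. The $x_i$ are independent, with density $pe^{-x}$ on $(-t,\infty)$. Define
$$
Z_i=x_i^+-x_i^-/K,\qquad\lambda=t/K.
$$
With probability $p$, the variable $Z_i$ is standard exponential. Otherwise it equals $-\lambda V$, where $V$ has density proportional to $e^{tv}$ on $(0,1)$. Integration gives
$$
\Psi(z):=\mathbb Ee^{-zV}=\frac{b(-t)}{b(z-t)},\qquad b(y)=\frac y{1-e^{-y}},\quad b(0)=1.
$$
Splitting according to the signs of $Z_1$ and $Z_2$, we obtain, for $r>0$,
$$
\Pr(Z_1+rZ_2>0)=p^2+p\tau\{\Psi(\lambda r)+\Psi(\lambda/r)\}.\tag{S1}
$$

The left side of (5) equals $\tau\Psi(t/K)$. Hence $K_\tau$ is well defined, and $K\le K_\tau$ is equivalent to $\Psi(\lambda)\le1/2$. Similarly,
$$
\frac1{2\Lambda_\tau}=\mathbb E\big(|x_1|^{-1}\mid x_1<-\log2\big).\tag{S2}
$$
Given $x_1<0$, the variable $|x_1|=tV$ has density proportional to $e^y$ on $(0,t)$. It therefore increases stochastically with $t$, and $t-|x_1|$ has an exponential tail. This gives the monotonicity and the asymptotics stated in Section 3.1. Both constants are continuous in $\tau$.

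**Lemma S1.** *If $K=K_\tau\ge1$, then $\Pr(Z_1+rZ_2>0)\le p$ for every $r>0$.*

*Proof.* For real $r$, define the analytic function
$$
O(r)=\frac1{\Psi(\lambda r)}-1=\frac{b(\lambda r-t)}{b(-t)}-1.
$$
Then $O(0)=0$ and $O(1)=1$. By (S1), it suffices to prove that $O(r)O(1/r)\ge1$ for $r>0$.

Let $\eta=O'(1)=4\mathbb E(\lambda Ve^{-\lambda V})$. The function $-z\log z$ is concave and $\mathbb Ee^{-\lambda V}=1/2$, so $0<\eta\le2\log2<3/2$. Put
$$
\theta=\frac\eta{2-\eta},\qquad D(r)=(\theta+r)O(r)-r(1+\theta r).
$$
Then $D(0)=D(1)=D'(1)=0$.

We count the real zeros of $D$, with multiplicity. The function $(1-e^{t-\lambda r})D(r)$ has the form $P_1(r)+P_2(r)e^{-\lambda r}$, where $P_1$ and $P_2\ne0$ are polynomials of degree at most two. Its third derivative has at most two zeros, so by Rolle's theorem it has at most five. The factor $1-e^{t-\lambda r}$ accounts for one. Thus $D$ has at most four zeros.

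As $r\to-\infty$, we have $O(r)\to-1$ and hence $D(r)\to-\infty$. As $r\to\infty$, we have $D(r)/r^2\to\lambda/b(-t)-\theta$. The identity $b(y)=y/2+(y/2)\coth(y/2)$ shows that $b'(y)\le1/2$ for $y\le0$. Since $\lambda\le t$,
$$
\frac\lambda{b(-t)}\ge\frac{2\lambda b'(\lambda-t)}{b(-t)}=2\eta>\theta.
$$
So $D(r)\to\infty$ as $r\to\infty$, and the number of zeros is odd.

The only zeros are therefore the simple zero at $0$ and the double zero at $1$. It follows that $D\ge0$ on $(0,\infty)$, that is,
$$
O(r)\ge\frac{r(1+\theta r)}{\theta+r}.
$$
The values of the right side at $r$ and $1/r$ have product one. ∎

**Lemma S2.** *If $1\le K\le K_\tau$, then $\Pr(\sum_id_iZ_i>0)\le p$ for every $n$ and all $d_1,\dots,d_n\ge0$.*

*Proof.* Each $Z_i$ increases with $K$, so we may take $K=K_\tau$. We show that for each $r\in(0,1]$ there is $\gamma>0$ with
$$
Z_1+rZ_2\le_{\rm st}Z_1/\gamma.\tag{S3}
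$$
Stochastic order is preserved by positive scaling and by adding an independent variable. By induction, (S3) bounds the whole sum by a multiple of $Z_1$, which proves the lemma.

Let $\bar F$ and $f$ be the survival function and density of $Z_1$. Then $\bar F(z)$ equals $1$ for $z\le-\lambda$, equals $pe^{-Kz}$ on $[-\lambda,0]$, and equals $pe^{-z}$ for $z\ge0$. Put
$$
H(z)=\Pr(Z_1+rZ_2>z),\qquad T(z)=\Pr(rZ_2>z+\lambda).
$$
We have $H(z)=\mathbb E\bar F(z-rZ_2)$, and $-H'(z)=\mathbb Ef(z-rZ_2)$ is continuous. Below $-\lambda$ we have $f=0$ and $\bar F=1$, while above it $\bar F\le f\le K\bar F$. Hence
$$
H-T\le-H'\le K(H-T).\tag{S4}
$$

Let $c=H(0)+H'(0)$. By (S4), $c\le T(0)$. Splitting by signs as in (S1), and using $r\le1$, gives
$$
-H'(0)=p\tau\{\Psi(\lambda r)+r^{-1}\Psi(\lambda/r)\}\ge H(0)-p^2.
$$
So $c\le p^2$ as well. Set $\kappa=c^+/p$, which is at most $p$, and $\gamma=1-\kappa$. Lemma S1 gives $H(0)\le p$. We must show that $H(z)\le\bar F(\gamma z)$ for all $z$.

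*Case $z\ge0$.* The function $\bar F-f$ vanishes on $(0,\infty)$. Thus only the event $rZ_2\ge z$ contributes to $H(z)+H'(z)$. Lack of memory gives $H(z)+H'(z)=ce^{-z/r}$. Therefore $(e^zH)'\le p\kappa$, and
$$
H(z)\le pe^{-z}(1+\kappa z)\le pe^{-\gamma z}=\bar F(\gamma z).
$$

*Case $-\lambda/\gamma\le z\le0$.* Let $G(z)=\bar F(\gamma z)=pe^{-K\gamma z}$. We first check that $\kappa G\le T$, which is trivial if $\kappa=0$. For $z\le-\lambda$, we have $\kappa G\le p\le T$. At $z=0$, we have $\kappa G=c^+\le T$. On $[-\lambda,0]$, both $\log G$ and $\log T$ are affine, so the inequality follows from the two endpoints.

Consequently $-G'=K(G-\kappa G)\ge K(G-T)$. Together with (S4), this shows that $e^{Kz}\{G(z)-H(z)\}$ is nonincreasing. It is nonnegative at $0$, and hence on the whole interval.

*Case $z<-\lambda/\gamma$.* Here $\bar F(\gamma z)=1$. This completes the proof of (S3). ∎

The next two lemmas allow the weights to depend on all the ranks. The indices $j$ and $k$ range over an arbitrary subset of the sites, and each $S_k=S_k(U_1,\dots,U_n)$ is positive and measurable.

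**Lemma S3.** *Let $\xi_k=\xi_k(U_k)$ satisfy $\Pr(\xi_k<0)>0$. Suppose that for $j\ne k$, with the ranks other than $U_k$ fixed, every value of $S_j/S_k$ on $\{\xi_k<0\}$ is at most $\Lambda$ times every value on $\{\xi_k>0\}$. Then*
$$
\Pr\Big(\sum_kS_k\xi_k>0\Big)\le\max_k\,\sup_{\ell\ge0}\frac{\mathbb E\{\min(1,\xi_k/\ell);\ \xi_k>0\}}{\mathbb E\{|\xi_k|/(|\xi_k|+\Lambda\ell);\ \xi_k<0\}},
$$
*where $\xi_k/0=\infty$. If $\xi_k=x_k$ and $\tau>1/2$, the right side is at most the right side of (6).*

*Proof.* Let $L_k=\sum_{j\ne k}(S_j/S_k)\xi_j^-$. We have the pointwise inequalities
$$
\mathbb 1\Big\{\sum_kS_k\xi_k>0\Big\}\le\sum_{k:\,\xi_k>0}\min\Big(1,\frac{\xi_k}{L_k}\Big),
\qquad
\sum_{k:\,\xi_k<0}\frac{|\xi_k|}{|\xi_k|+L_k}\le1.
$$
Both hold because the fraction indexed by $k$ equals $S_k|\xi_k|/\sum_jS_j\xi_j^-$.

Fix the ranks other than $U_k$, and let $\ell$ be the infimum of $L_k$ over $\{\xi_k>0\}$. If this set is empty, the $k$th term of the first sum vanishes. Otherwise $L_k\le\Lambda\ell$ on $\{\xi_k<0\}$. So the conditional mean of the $k$th term of the first sum is at most the stated ratio times that of the second. Taking expectations and summing proves the first claim.

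For $\xi_k=x_k$, the numerator is $p(1-e^{-\ell})/\ell\le p/(1+\ell/2)$. In the denominator, keep only the event $x_k<-\log2$, which has probability $2\tau-1$. Jensen's inequality and (S2) then give the lower bound $(2\tau-1)/\{1+\Lambda\ell/(2\Lambda_\tau)\}$. The second claim follows. ∎

**Lemma S4.** *Suppose that, for $j\ne k$, changing only $U_k$ changes $S_j/S_k$ by a factor of at most $\Lambda\ge1$. If $t\ge10\Lambda$, then $\Pr(\sum_kS_kx_k>0)\le p$.*

*Proof.* Put $\epsilon=e^{-2\Lambda}/10$, so that $\epsilon<0.014$, and let $c_k=\max(|x_k|,\epsilon)$. Define
$$
H_k=\sum_{j\ne k:\,x_j>-\epsilon}\frac{S_j}{S_k}c_j,\qquad L_k=\sum_{j\ne k:\,x_j\le-\epsilon}\frac{S_j}{S_k}c_j,
$$
and
$$
\phi_k=\frac{c_k}{c_k+H_k}\,\mathbb 1\{x_k>-\epsilon,\ x_k+H_k>L_k\},\qquad\omega_k=\frac{c_k}{c_k+H_k+L_k}.
$$
We always have $\sum_k\omega_k=1$. If $\sum_kS_kx_k>0$, then some $x_k$ is positive and $x_k+H_k>L_k$ for every $k$, so $\sum_k\phi_k=1$. It therefore suffices to show that $\mathbb E_k\phi_k\le p\,\mathbb E_k\omega_k$, where $\mathbb E_k$ integrates only over $U_k$.

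Fix the other ranks. There are $h,\ell\ge0$ such that $H_k\in[h,\Lambda h]$ and $L_k\in[\ell,\Lambda\ell]$ for every value of $U_k$. With $m=\max(h,\ell)$, we prove
$$
\frac1p\,\mathbb E_k\phi_k\le\frac1{1+m/3}\le\mathbb E_k\omega_k.
$$

*The left inequality for $m\ge4\epsilon$.* Whenever $\phi_k>0$, we have $c_k+H_k\ge m$ and hence $\phi_k\le\min(1,c_k/m)$. Integrating over $x_k>-\epsilon$ gives
$$
\frac1p\,\mathbb E_k\phi_k\le\frac{1-e^{-m}}m+\frac{\epsilon^2/2+\epsilon(e^\epsilon-1)}m\le\frac1{1+m/2}+\frac{2\epsilon^2}m.
$$
This is at most $1/(1+m/3)$ provided that $2\epsilon^2\le m^2/\{(m+2)(m+3)\}$. The last expression increases with $m$, and it exceeds $2\epsilon^2$ at $m=4\epsilon$.

*The left inequality for $m<4\epsilon$.* Whenever $\phi_k>0$, we have $x_k>d$, where $d=\max(\ell-\Lambda h,-\epsilon)<4\epsilon$. Also $\phi_k\le1-h/(c_k+h)$. Thus
$$
\frac1p\,\mathbb E_k\phi_k\le e^{-d}-h\int_{4\epsilon}^\infty\frac{e^{-x}}{x+4\epsilon}\,dx.
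$$
The standard bound $\int_z^\infty e^{-x}x^{-1}dx\ge\log(1/z)-0.58$, applied at $z=8\epsilon$, shows that the integral is at least $2\Lambda-0.36\ge1.6\Lambda$. Moreover,
$$
e^{-d}\le e^{-\ell}+e^\epsilon\Lambda h\le1-\ell/2+1.1\Lambda h.
$$
Hence $p^{-1}\mathbb E_k\phi_k\le1-\ell/2-h/2\le1/(1+m/3)$.

*The right inequality.* By Jensen's inequality,
$$
\mathbb E_k\omega_k\ge\frac1{1+2\Lambda m\,\mathbb E(1/c_k)}.
$$
The variable $z=x_k+t$ is standard exponential. We bound $1/c_k$ by $1/t+2z/t^2$ for $z\le t/2$, by $1$ for $t/2<z\le t-1$, and by $1/\epsilon$ otherwise. Since $t\ge10\Lambda$ and $\Lambda\ge1$,
$$
\Lambda\,\mathbb E(1/c_k)\le0.12+\Lambda e^{-5\Lambda}+10\Lambda e^{1-8\Lambda}<\frac16.
$$
This proves the right inequality. ∎

### Proof of Theorem 3.1

Let $\varepsilon_i=Y_i-Q_i\{\tau,(WY)_i\}$. A concave function lies below its tangents, so $C_3$ and $C_4$ give
$$
\varepsilon_i\le\sigma_i\{(WY)_i\}\,x_i\le\bar\sigma_iZ_i.
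$$
By (3), $(I-\rho_\tau W)(Y-y^\tau)=\varepsilon$. The vector $g^\top=a^\top(I-\rho_\tau W)^{-1}$ is nonnegative by $C_1$. Therefore, almost surely,
$$
a^\top(Y-y^\tau)=\sum_ig_i\varepsilon_i\le\sum_ig_i\bar\sigma_iZ_i.\tag{S5}
$$
Lemma S2 now proves part (i).

For the upper bound in part (iii), discard the terms with $g_i\bar\sigma_i=0$. Then apply Lemma S3 with $\xi_i=x_i$, $S_i=g_i\bar\sigma_iK^{-\mathbb 1\{x_i<0\}}$ and $\Lambda=K$.

For the lower bounds, fix $\rho\in(0,1)$ and an integer $N\ge1$. Take sites $0$, $j$ and $j'$ for $j=1,\dots,N$, with nonzero weights $w_{0j}=1/N$ and $w_{jj'}=w_{j'j}=1$. For $\delta>0$, let $\sigma:\mathbb R\to[1/K,1]$ be continuous, equal to $1/K$ on $(-\infty,-\delta]$ and equal to $1$ on $[0,\infty)$. Define
$$
Q_j(u,v)=\rho v+\sigma(v)x(u),\qquad Q_0(u,v)=Q_{j'}(u,v)=\rho v+\delta x(u).
$$
System (2) reduces to the equations
$$
(1-\rho^2)Y_{j'}=\rho\,\sigma(Y_{j'})x_j+\delta x_{j'}.
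$$
Each has a solution because $\sigma$ is bounded and continuous, and we select the smallest. Conditions $C_1$–$C_4$ hold with $\rho_\tau=\rho$ and $y^\tau=0$.

Fix ranks with every $x_j\ne0$. For all small $\delta$, the value $Y_{j'}$ has the sign of $x_j$ and modulus above $\delta$, so $\sigma(Y_{j'})x_j=Z_j$. Thus, almost surely,
$$
Y_0\longrightarrow\frac\rho{N(1-\rho^2)}\sum_{j=1}^NZ_j\qquad(\delta\to0).
$$
Fatou's lemma gives $\liminf_{\delta\to0}\Pr(Y_0>0)\ge\Pr(\sum_jZ_j>0)$.

For $N=2$ and $K>K_\tau$, the last probability exceeds $p$ by (S1). This proves part (ii).

For $N=\lceil K/t\rceil$, we have $(N-1)\lambda<1$. The sum is then positive as soon as one $x_j$ exceeds $1$. These events are independent and have probability $p/e$, which gives the lower bound in part (iii). ∎

### Proof of Theorem 3.2

Let $D=\operatorname{diag}(\rho_{U_1},\dots,\rho_{U_n})$ and $\xi_i=q_i(U_i)-q_i(\tau)$. Since $y_i^\tau=q_i(\tau)$, condition $C_5$ gives $Y-y^\tau=DW(Y-y^\tau)+\xi$. Hence
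$$
a^\top(Y-y^\tau)=\sum_ig_i\xi_i,\qquad g^\top=a^\top(I-DW)^{-1}.
$$
The weights $g_i$ are now random. Because every $\rho_u$ is positive, the Neumann series shows that each $g_i$ is either always zero or always positive. We discard the indices of the first kind.

Fix $k$ and all ranks other than $U_k$, and write $r=\rho_{U_k}$. Let $D_0$ be $D$ with its $k$th diagonal entry set to zero. Put
$$
R=(I-D_0W)^{-1},\qquad(g^0)^\top=a^\top R,\qquad B_j=(WR)_{kj}\ge0.
$$
The $k$th column $h$ of $R$ satisfies $h_k=1$ and $h_j\le\bar\rho\max_lh_l$ for $j\ne k$. It follows that $h_j\le\bar\rho$ for $j\ne k$. Since $w_{kk}=0$, we get $B_k\le\bar\rho$.

The Sherman–Morrison formula gives $g_j=g_j^0+rg_k^0B_j/(1-rB_k)$. In particular, $g_k=g_k^0/(1-rB_k)$. Therefore
$$
\frac{g_j}{g_k}=(1-rB_k)\frac{g_j^0}{g_k^0}+rB_j.\tag{S6}
$$
Both terms are nonnegative. As $U_k$ varies, the first changes by a factor of at most $(1-\underline\rho\,\bar\rho)/(1-\bar\rho^{\,2})$, and the second by a factor of at most $\bar\rho/\underline\rho$. So $g_j/g_k$ changes by a factor of at most $\Lambda$.

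*Part (i).* By $C_6$, there are nonrandom $\sigma_i\ge0$ with $\xi_i\le\sigma_ix_i$. Discard the indices with $\sigma_i=0$, and apply Lemmas S3 and S4 to $\sum_iS_ix_i$ with $S_i=g_i\sigma_i$.

*Part (ii).* Let $d_i=q_i(\tau)-q_i(\tau_0)$. If $d_i=0$, then $\xi_i\le0$ almost surely, and that term may be discarded. Apply Lemma S3 to the remaining terms, with $S_i=g_i$. Its numerator is at most $p\min(1,Ad_k/\ell)$, and its denominator is at least $\tau_0/(1+\Lambda\ell/d_k)$. The ratio is at most $p(1+A\Lambda)/\tau_0$.

*Part (iii).* Lemma S3 only needs to bound $g_j/g_k$ at a rank below $\tau$ by its value at a rank above $\tau$. If $\rho_u$ is nondecreasing, so is the second term of (S6), and only the first term contributes a factor. If the network has no directed cycle, then $B_k=\sum_{m\ge0}\{W(D_0W)^m\}_{kk}=0$, and the first term is constant.

*Part (iv).* Let $\zeta(u)=\max\{1-x(u),(1+t)^{-n}\}$. Take $w_{i,i+1}=1$ for $i<n$, with all other weights zero, and set
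$$
\rho_u=\frac{\zeta(u)}{2(1+t)},\qquad\mu_n(u)=-\zeta(u),\qquad\mu_i(u)=0\quad(i<n).
$$
This has the form (3), with $\alpha_u=0$, $\|\mathcal X_n\|=1$, $\beta_u=-\zeta(u)\mathcal X_n$ and all other curves zero. All lags are nonpositive, and $\zeta$ is a convex nonincreasing function of $x(u)$. So the stated conditions hold, with $\bar\rho\le1/2$.

Since $\zeta(\tau)=1$, the event $Y_1>y_1^\tau$ is the event $\prod_i\zeta(U_i)<1$. Each factor is at most $1+t$, so this occurs whenever some $x_i\ge1$. Its probability is at least $1-(1-p/e)^n$, which tends to one. ∎

### Proof of Theorem 3.3

Use the notation of (S5), with $a$ the $i$th coordinate vector. Then $\sum_jg_j\ge1$, and
$$
\varepsilon_j+\delta\underline\sigma\le\sigma_j\{(WY)_j\}(x_j+\delta).
$$
The variable $x_j+\delta$ is the analogue of $x_j$ at level $\tau'$. Writing $Z_j'$ for the corresponding analogue of $Z_j$, we obtain
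$$
Y_i-y_i^\tau+\delta\underline\sigma\le\sum_jg_j\bar\sigma_jZ_j'.
$$
By Lemma S2 at level $\tau'$, the left side is positive with probability at most $pe^\delta$. This proves the first claim.

For the second claim, note that
$$
(I-\widehat\rho_\tau W)(\widehat y^\tau-y^\tau)=(\widehat\rho_\tau-\rho_\tau)Wy^\tau+\widehat\mu(\tau)-\mu(\tau).
$$
On the event $|\widehat\rho_\tau|<1$, it follows that
$$
\|\widehat y^\tau-y^\tau\|_\infty\le\frac{|\widehat\rho_\tau-\rho_\tau|\,\|y^\tau\|_\infty+|\widehat\alpha_\tau-\alpha_\tau|+M\|\widehat\beta_\tau-\beta_\tau\|}{1-|\widehat\rho_\tau|}.
$$
Here $\|y^\tau\|_\infty\le(|\alpha_\tau|+M\|\beta_\tau\|)/(1-\rho_\tau)$. The resulting bound tends to zero in probability and does not involve the prediction network. Let the training sample grow, and then let $\delta\to0$. ∎
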